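# The Optimality Gap of Online Control for Energy-Harvesting Wireless Networks with Leaky Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study utility maximization in energy-harvesting multi-hop networks with i.i.d. finite-state harvests and channels. Each battery has capacity $E_{\max}$ and leaks a fraction $\varepsilon$ of its content per slot. Wang, Ma, Zhang and Zhou bounded the gap between online and clairvoyant control by a quantity of order at least $1/E_{\max}+\varepsilon E_{\max}$, which never falls below order $\sqrt\varepsilon$. Using larger data buffers, we give a scheme that needs no prior statistics and has gap $O(1/E_{\max}+\sqrt\varepsilon)$. For smooth rate functions and under an explicit non-criticality condition, its gap is $O(1/E_{\max}^2+\varepsilon^{2/3})$. For energy-limited networks of orthogonal, strictly concave links, under nondegeneracy conditions and with $E_{\max}\ge\varepsilon^{-1/3}\log^3(1/\varepsilon)$, the gap equals $(0.8595\ldots A+o(1))\varepsilon^{2/3}$, where $A$ is an explicit constant of the network. No causal scheme has a smaller leading constant. In a critical example, every causal scheme has a gap of order at least $\sqrt\varepsilon$.

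## I. Introduction

An energy-harvesting (EH) node uses its battery to turn an irregular supply into well-timed transmissions. A real battery leaks, so every reserve has a running cost. A controller that knows the future can build reserves just before they are needed, whereas an online controller must hold them as a precaution. This paper measures the resulting difference in utility.

For ideal batteries, Huang and Neely [2] obtained a gap of $O(1/E_{\max})$ in multi-hop networks by Lyapunov optimization. Smaller batteries suffice when the dual problem is polyhedral [2], [3]. For one node with a known harvesting rate, Srivastava and Koksal [4] obtained $O(\log^2E_{\max}/E_{\max}^2)$.

Leakage was studied in offline scheduling in [5]. The recent works [6], [7] give regret bounds for a single leaky store with adversarial inputs, measured against a restricted class of policies. Qin et al. [8] extended Lyapunov optimization to leaky storage, and observed that their bound eventually grows with the capacity. Wang, Ma, Zhang and Zhou [1] carried this approach to multi-hop networks. Their main theorem bounds the gap to the clairvoyant optimum by a ratio $B/V$. For $\varepsilon\le1/2$ and all permitted parameters, this ratio is at least a constant times $1/E_{\max}+\varepsilon E_{\max}\ge2\sqrt\varepsilon$. We know of no better dependence on leakage for this model, and of no lower bound.

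In this paper we keep the model and the benchmark of [1], and replace its linear energy price by a learned nonlinear one. The term $\varepsilon E_{\max}$ is then replaced by $\sqrt\varepsilon$. For smooth non-critical networks, with or without interference, the exponent improves from $1/2$ to $2/3$. Our main result concerns nondegenerate, energy-limited networks of orthogonal, strictly concave links with large batteries. There we compute the leading loss of both the best causal control and the best clairvoyant control, and show that our scheme attains the former. Finally, an example shows that the exponent $1/2$ cannot be improved for all networks.

Several ingredients are borrowed. The offset backpressure rule is from [2]. Learning energy prices from empirical statistics appears in [3], and nonlinear queue prices appear in [9]. The exponent $2/3$ comes from balancing leakage against an inverse-square loss of the Berry–Gallager type [10]. Steering a diffusion by the logarithmic derivative of a ground state is classical. It appears in [11], which, like [12], compares adaptive and non-adaptive tracking of Brownian motion. The first Airy zero also occurs in a reliability problem with leakage [13, Cor. 10.5]. Our clairvoyant control uses the convex minorant of a path with parabolic drift, an object studied by Groeneboom [14].

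Section II gives the model, and Section III gives the scheme and its guarantees. Section IV evaluates an example and Section V concludes. Proofs are in the Appendix.

## II. System Models

The model is that of [1], in units that absorb the charging and discharging efficiency $\xi\in(0,1]$.

### A. Network Traffic and EH Model

The network is a directed graph with $N$ nodes, whose in- and out-degrees are at most $d_{\max}$. In slot $t$, node $n$ admits $R_n^c(t)\in[0,R_{\max}]$ data for destination $c\ne n$. It harvests $e_n(t)\in[0,e_{\max}]$, of which $a_n(t)=\xi e_n(t)$ enters its battery. Write $a_{\max}=\xi e_{\max}$ and $\bar a_n=\mathbb E\,a_n(t)$.

Let $S(t)$ be the channel state. The pairs $(a(t),S(t))$ are i.i.d. with a law $\Pi$ on a finite set, and are observed at the start of the slot. Their components may be correlated.

### B. Transmission Model

Power $P_l$ on link $l=[n,m]$ draws $p_l=P_l/\xi$ from the battery of $n$. The total draw $D_n=\sum_m p_{[n,m]}$ is at most $D_{\max}=P_{\max}/\xi$. The link rate $\mu_l(S,p)\in[0,\mu_{\max}]$ is upper semicontinuous in $p$, and is divided into rates $\mu_l^c$ for the flows.

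Data are conserved, queues start empty, and $Q_c^c=0$. When nodes fill their allocated rates as far as their backlogs permit,
$$Q_n^c(t+1)\le\Big[Q_n^c(t)-\sum_m\mu^c_{[n,m]}(t)\Big]^++\sum_m\mu^c_{[m,n]}(t)+R_n^c(t).\tag{1}$$

### C. Imperfect Battery Model

Let $\eta=1-\varepsilon\in(0,1]$ be the storage efficiency. Starting from $E_n(0)=0$, we require
$$D_n(t)\le\eta E_n(t),\qquad E_n(t+1)=\eta E_n(t)-D_n(t)+a_n(t)\le E_{\max}.\tag{2}$$
As in [1], energy cannot be discarded. Batteries of nodes without outgoing links are disregarded.

Set
$$\bar E=\min\{E_{\max},(D_{\max}+2a_{\max})/\varepsilon\},\qquad\beta=\varepsilon\bar E.$$
Since $E_n(t)\le a_{\max}/\varepsilon$, every control satisfying (2) has $E_n(t)\le\bar E$.

### D. Network Utility Maximization

Each utility $U_n^c$ is concave and nondecreasing, with slope at most $g$. A control is *feasible* if it obeys the constraints above and $\mathbb E\,Q(t)/t\to0$. Its utility is
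$$\liminf_{t\to\infty}\sum_{n,c}U_n^c\Big(\frac1t\sum_{i<t}\mathbb E\,R_n^c(i)\Big).$$
Let $U^{opt}$ be the supremum over all feasible controls, including those that see the whole future. Let $U^{on}$ be the supremum over causal feasible controls, which may know $\Pi$.

Constants $C$ may depend on the network and on $\Pi$, but not on $\varepsilon$ or $E_{\max}$.

## III. Dynamic Resource Management Scheme

### A. Properties of Rate-Power Function

We assume the two properties of [1], in the form in which they are used there.

**Property 1.** Setting $p_l$ to zero lowers $\mu_l$ by at most $\delta_1p_l$ and lowers no other rate.

**Property 2.** Spreading an extra draw $u$ evenly over the outgoing links of a node lowers none of their rates. The decreases on the other links add up to at most $\delta_2u$.

We also keep the conditions under which the algorithm of [1] is defined:
$$a_{\max}\le\varepsilon E_{\max}+D_{\max},\qquad E_{\max}>D_{\max}+a_{\max}.\tag{3}$$
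Both remain true with $\bar E$ in place of $E_{\max}$.

### B. The Proposed Algorithm

Put
$$x_{\rm lo}=D_{\max}/\eta,\qquad x_{\rm hi}=(\bar E-a_{\max})/\eta,\qquad\bar\nu=(1+\delta_1+\delta_2)g.$$
Given link weights $W_l\in[0,g]$, nonincreasing Lipschitz *price curves* $\nu_n:\mathbb R\to[-\bar\nu,\bar\nu]$ are *admissible* if
$$\nu_n(x)>\delta_1\max_mW_{[n,m]}\ \text{ for }x<x_{\rm lo},\qquad\nu_n(x)<-\delta_2\max_lW_l\ \text{ for }x>x_{\rm hi}.\tag{4}$$
Such curves exist because $x_{\rm lo}<x_{\rm hi}$. At battery levels $x=(x_n)$, they prescribe
$$p\in\arg\max_{p\ge0,\ D_n\le D_{\max}}\Big\{W\cdot\mu(S,p)-\sum_n\nu_n(x_n)D_n\Big\},\tag{5}$$
with a fixed measurable rule for ties.

Let $x^+=\eta x-D+a$ denote the next battery levels, and let $J(x)=\sum_n\int_0^{x_n}\nu_n$. The *score* of the curves under a law $\Pi'$, for frames of $T$ slots, is
$$\mathrm{Sc}_{\Pi'}(W,\nu)=\inf_{x\in[0,\bar E]^N}\mathbb E_{\Pi'}\big[W\cdot\mu+J(x^+)-J(x)\big]-\frac1T\sum_n\int_0^{\bar E}|\nu_n|.\tag{6}$$

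**Initialization.** Set $M_0=1+\min\{E_{\max},\varepsilon^{-1/3}\}$, $T=\lceil M_0^4\rceil$ and $\theta=M_0^{-3}$. Set $\Theta=R_{\max}+d_{\max}\mu_{\max}$ and $V=(1+T\Theta)/\theta$.

At the start of frame $j=1,2,\ldots$, compute $q_n^c=\lfloor Q_n^c\rfloor/V$ and the weights $W=W^\theta(q)$, where
$$W^\theta_{[n,m]}(q)=\max_c[q_n^c-q_m^c-\theta]^+.$$
Keep these values throughout the frame, and proceed as follows.

- **Price selection.** Choose admissible curves whose score is within $1/j$ of the supremum, under the empirical law of the states in earlier frames. In frame 1, use any admissible curves.
- **Data admission.** In each slot, admit a fixed maximizer of $U_n^c(R)-q_n^cR$ over $[0,R_{\max}]$.
- **Power allocation.** In each slot, apply (5) with $x=E(t)$.
- **Routing and scheduling.** If $W_l>0$, give the whole rate of link $l$ to a flow attaining $W_l$. Otherwise send no data on $l$.

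We write $U^{alg}$ for the resulting utility.

**Remark 1.** Problem (5) has the same form as the per-slot problem of [1]. Price selection is an additional step, and we do not claim that it takes polynomial time. It can be confined to the explicit curves in Appendices C and E and their multiples, which have a bounded number of parameters per node.

### C. Feasibility Guarantee

**Lemma 1.** In (5), a price above $\delta_1\max_mW_{[n,m]}$ forces $D_n=0$. A price below $-\delta_2\max_lW_l$ forces $D_n=D_{\max}$.

**Proposition 1.** On every sample path, the algorithm satisfies (2), $Q_n^c(t)\le(g+\theta)V$, and $W_l\le g$.

*Proof.* Both statements are proved in Appendix A. ∎

### D. Optimality Gap

For a constant price vector $\nu$ with negative parts $\nu_n^-$, define
$$\phi_s(W,\nu)=\max_p\{W\cdot\mu(s,p)-\nu\cdot D\},$$
$$d(W,\nu)=\mathbb E\,\phi_S(W,\nu)+\nu\cdot\bar a+\beta\sum_n\nu_n^-,\qquad\Psi(W)=\inf_\nu d(W,\nu).$$
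The function $\Psi$ is $\mu_{\max}$-Lipschitz in the $\ell_1$ norm.

Let $\mathcal Q$ be the set of $q$ with entries in $[0,g+1]$ and $q_c^c=0$. Write $W(q)=W^0(q)$, and define
$$\hat U(q)=\sum_{n,c}\max_{0\le R\le R_{\max}}\{U_n^c(R)-q_n^cR\},\qquad\Phi=\min_{q\in\mathcal Q}\{\hat U(q)+\Psi(W(q))\}.\tag{7}$$
This problem is convex. Denote its set of minimizers by $\mathcal Q^*$. The next lemma reduces utility to weighted throughput.

**Lemma 2.**

i) For every $q\in\mathcal Q$, the utility of a feasible control is at most
$$\hat U(q)+\limsup_{t\to\infty}\frac1t\sum_{i<t}\mathbb E\,W(q)\cdot\mu(i).$$
Moreover, $U^{opt}\le\Phi$.

ii) Take any $T\ge1$ and $\theta\in(0,1]$, with $V=(1+T\Theta)/\theta$. Combine the admission and routing rules above with any power control satisfying (2). Suppose that, given the earlier frames, the expected sum of $W\cdot\mu$ over frame $j$ is at least $T(\psi(W)-\chi_j)$, where $\mathbb E\chi_j\to0$. Then the utility is at least
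$$\inf_{q\in\mathcal Q}\{\hat U(q)+\psi(W^\theta(q))\}-C\theta,$$
where the infimum is restricted to $q$ with entries at most $g+\theta$.

iii) The proposed algorithm satisfies the hypothesis of ii) with $\psi(W)=\sup_\nu\mathrm{Sc}_\Pi(W,\nu)$.

*Proof.* See Appendix B. ∎

Call a value of $\beta$ *critical* if there are a nonempty set $I$ of nodes, nonzero numbers $(y_n)_{n\in I}$, and a random vector $\zeta\in\{0,1\}^I$ jointly distributed with $S$, such that
$$y\cdot\zeta\text{ is a function of }S,\qquad D_{\max}\mathbb E\zeta_n\in\{\bar a_n,\bar a_n-\beta\}\ \text{ for all }n\in I.\tag{8}$$

**Proposition 2.**

i) $U^{alg}\ge\Phi-C(E_{\max}^{-1}+\varepsilon^{1/2})$.

ii) Suppose the rates are twice continuously differentiable in $p$. Let $\mathcal B$ be a compact set of non-critical values. Then $U^{alg}\ge\Phi-C_{\mathcal B}(E_{\max}^{-2}+\varepsilon^{2/3})$ whenever $\beta\in\mathcal B$.

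*Proof.* See Appendix C. ∎

**Remark 2.** Criticality is exceptional. There are finitely many choices of $I$ and of the conditional supports of $\zeta$ given $S$. For each choice that admits a vector $y$, fix one. Then (8) forces $y\cdot\bar a_I-\beta\sum_{n\in I'}y_n$ to equal a fixed number, for some $I'\subseteq I$.

Hence, if $\bar a$ avoids finitely many hyperplanes, only finitely many $\beta$ are critical. Neither $0$ nor $D_{\max}+2a_{\max}$ is then among them; in the latter case $\bar a_n-\beta<0$. For such $\bar a$, part ii) covers both small $\varepsilon E_{\max}$ and arbitrarily large batteries.

We next turn to exact asymptotics, under the following condition.

**Condition (O).** Each $\mu_l$ depends only on $(S,p_l)$, and we take $\delta_2=0$. It is twice continuously differentiable on $[0,D_{\max}]$, with $\mu_l'>0>\mu_l''$. For every node, $0<\bar a_n<D_{\max}$, and $\bar a_n/D_{\max}$ is not the probability of a set of channel states.

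The orthogonal Gaussian links of [1, Example 2], with nonzero gains, have rates of this kind. Under (O), $\Psi=\sum_n\Psi_n$, where
$$\Psi_n(W)=\max\Big\{\mathbb E\sum_{l=[n,m]}W_l\,\mu_l(S,p_l(S)):\ \mathbb E D_n(S)\le\bar a_n,\ D_n(S)\le D_{\max}\Big\}.\tag{9}$$
Suppose node $n$ has a nonzero outgoing weight. Then this water-filling problem has a unique solution, and its mean constraint is tight. By (O), some state has $0<D_n<D_{\max}$. The multiplier $\lambda_n$ of the mean constraint is therefore unique and positive. At the solution, put
$$\sigma_n^2=\mathrm{Var}(a_n-D_n(S)),\qquad k_n=\mathbb E\Big[1_{\{D_n(S)<D_{\max}\}}\sum_{l=[n,m]:\,p_l(S)>0}\frac{\mu_l'}{|\mu_l''|}\Big],$$
$$A_n(W)=\lambda_n(\sigma_n^4/k_n)^{1/3}.$$
If all outgoing weights of $n$ vanish, put $A_n(W)=0$. The constant of the network is
$$A=\sup_{q\in\mathcal Q^*}\sum_nA_n(W(q)).\tag{10}$$

Call $W$ *regular* if (9) is strictly complementary at every node with a nonzero outgoing weight. That is, idle links have $W_l\mu_l'<\lambda_n$ in states with $D_n<D_{\max}$, and active links have $W_l\mu_l'>\lambda_n$ in states with $D_n=D_{\max}$.

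**Condition (R).** $W(q^\circ)$ is regular for some $q^\circ$ in the relative interior of $\mathcal Q^*$.

Let $-\rho=-2.338107\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and let $B$ be a two-sided standard Brownian motion. Define
$$c_{\rm on}=2^{-1/3}\rho=1.855757\ldots,\qquad c_{\rm off}=\mathbb E\max_{t\in\mathbb R}\{B(t)-t^2/2\}=0.996193\ldots$$
The second value is given in [15, (2.5)], from a formula of Daniels and Skyrme.

**Proposition 3.** Assume (O) and (R). Let $\varepsilon\downarrow0$ with $E_{\max}\ge\varepsilon^{-1/3}\log^3(1/\varepsilon)$. Then $A<\infty$ and
$$U^{opt}=\Phi-(c_{\rm off}A+o(1))\varepsilon^{2/3},$$
while $U^{on}$ and $U^{alg}$ both equal $\Phi-(c_{\rm on}A+o(1))\varepsilon^{2/3}$.

*Proof.* See Appendices D–G. ∎

**Proposition 4.** Consider one link with $\mu=Sp$, $\xi=P_{\max}=R_{\max}=1$ and $U(r)=\ln(1+r)$. Let $(a,S)$ equal $(1,3/4)$ or $(0,1)$, each with probability $1/2$. For all sufficiently small $\varepsilon>0$ and all $E_{\max}\ge1/\varepsilon$,
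$$U^{opt}-U^{on}\ge0.02\sqrt\varepsilon.$$

*Proof.* See Appendix H. ∎

### E. Main Theorem

Lemma 2-i) and Propositions 1–4 together give the following result.

**Theorem 1.** Assume i.i.d. finite states, Properties 1 and 2, and (3). The proposed algorithm is feasible and uses no prior knowledge of $\Pi$. Moreover:

i) For every network, $0\le U^{opt}-U^{alg}\le C(E_{\max}^{-1}+\varepsilon^{1/2})$. There is a network on which no causal scheme improves the order $\varepsilon^{1/2}$, even with arbitrarily large batteries.

ii) If the rates are twice continuously differentiable and $\beta$ lies in a compact set $\mathcal B$ of non-critical values, then
$$U^{opt}-U^{alg}\le C_{\mathcal B}(E_{\max}^{-2}+\varepsilon^{2/3}).$$

iii) Under (O) and (R), as $\varepsilon\downarrow0$ with $E_{\max}\ge\varepsilon^{-1/3}\log^3(1/\varepsilon)$,
$$\lim\frac{U^{opt}-U^{alg}}{\varepsilon^{2/3}}=\lim\frac{U^{opt}-U^{on}}{\varepsilon^{2/3}}=(c_{\rm on}-c_{\rm off})A=0.8595\ldots A.$$

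**Remark 3.** The constant $A$ is positive if, at some $q\in\mathcal Q^*$, a node with a nonzero outgoing weight has a harvest that is not determined by $S$. Correlation between the harvests of different nodes does not enter (10).

**Remark 4.** The data buffers have size $O(M_0^7)$, against $O(E_{\max})$ in [1]. We have not optimized this exponent. The lower bounds in i) and iii) hold for buffers of any size.

## IV. Numerical Example

Take one static link with $\mu=\ln(1+P)$, $\xi=1$, $P_{\max}=2$, $R_{\max}=3$ and $U(r)=\ln(1+r)$. The harvest is $0$ or $2$ with equal probability.

Conditions (O) and (R) hold, with $\lambda=1/(2+2\ln2)$, $\sigma^2=1$ and $k=2$. Thus $A\approx0.234$. For batteries as in Theorem 1-iii), the smallest possible gap is asymptotic to about $0.20\,\varepsilon^{2/3}$. For the same link, the bound of [1] exceeds $10\sqrt{\eta\varepsilon}$ for every capacity and every permitted choice of parameters. These figures are evaluations of the formulas, not simulations.

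## V. Conclusions

For smooth non-critical EH networks with large batteries, online control loses only $O(\varepsilon^{2/3})$ utility against clairvoyant control. For orthogonal networks satisfying (O) and (R), we found the exact leading constant and a scheme that attains it without prior statistics. The exact constant under interference remains open, as does the smallest data buffer that preserves the constant.

## Appendix

### A. Proofs of Lemma 1 and Proposition 1

In the first case of Lemma 1, setting a positive outgoing $p_l$ to zero strictly increases (5), by Property 1. In the second case, spreading any unused draw evenly strictly increases (5), by Property 2.

Suppose the queue bound holds at the start of a frame, so that $W_l\le g$. A queue of size at most $gV+1$ grows by at most $T\Theta$ during the frame, and $gV+1+T\Theta=(g+\theta)V$. A larger queue has $q_m^c>g$. It admits no data, and it receives none because $q_n^c-q_m^c-\theta<0$. The queue bound follows by induction.

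If $E_n<x_{\rm lo}$, then $D_n=0$. Otherwise $D_n\le D_{\max}\le\eta E_n$. If $E_n\le x_{\rm hi}$, the next level is at most $\eta x_{\rm hi}+a_{\max}=\bar E$. Otherwise $D_n=D_{\max}$, and the next level is at most $\eta\bar E-D_{\max}+a_{\max}\le\bar E$ by (3). ∎

### B. Proof of Lemma 2

i) Let $\bar r$ be the vector of expected average admissions over $t$ slots. Then $\sum U_n^c(\bar r_n^c)\le\hat U(q)+q\cdot\bar r$. Conservation of data gives
$$t\,q\cdot\bar r\le\mathbb E\,q\cdot Q(t)+\sum_{i<t}\mathbb E\,W(q)\cdot\mu(i),$$
which proves the first claim.

Next, $W\cdot\mu\le\phi_S(W,\nu)+\nu\cdot D$ for every $\nu$. By (2), the expected average of $D_n$ lies in $[\bar a_n-\beta,\bar a_n]$, up to $o(1)$. The limiting weighted throughput is therefore at most $d(W,\nu)$. Hence $U^{opt}\le\Phi$.

ii) The queue bound of Appendix A still applies. By induction, (1) holds across a frame, with service and arrivals replaced by their totals over the frame. Square this inequality, sum over the queues, and divide by $2VT$. Since $|Q/V-q|\le1/V$ in each entry and $T/V\le C\theta$,
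$$\frac{\|Q_{\rm end}\|^2-\|Q_{\rm start}\|^2}{2VT}\le C\theta+q\cdot R-\frac1T\sum_{\rm frame}W\cdot\mu.$$
Here we used that a flow served on $[n,m]$ has $q_n^c-q_m^c\ge W_{[n,m]}$. Also $q\cdot R=\sum U_n^c(R_n^c)-\hat U(q)$. Take expectations, average over the frames, and apply Jensen's inequality.

iii) The increments of $J$ telescope over a frame, and the range of $J$ is at most $\sum_n\int_0^{\bar E}|\nu_n|$. So the expected weighted throughput of the frame is at least $T\,\mathrm{Sc}_\Pi$.

The bracket in (6) is uniformly bounded. Therefore $|\mathrm{Sc}_\Pi-\mathrm{Sc}_{\Pi'}|\le C\|\Pi-\Pi'\|_1$ for all weights and curves. If $\hat\Pi_j$ is the empirical law, we may take $\chi_j=1/j+2C\|\hat\Pi_j-\Pi\|_1$ for $j\ge2$. ∎

### C. Proof of Proposition 2

Since $\Phi\le\hat U(0)$, we have $\Phi-U^{alg}\le N^2gR_{\max}$. We may therefore assume that $\varepsilon$ is small and $E_{\max}$ is large.

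**Curves with prescribed slopes.** Let $h>0$ be continuous on $[-\bar\nu,\bar\nu]$, with *width* $\omega=\int_{-\bar\nu}^{\bar\nu}d\nu/h(\nu)\le x_{\rm hi}-x_{\rm lo}$. Define a curve that equals $\bar\nu$ up to $x_{\rm lo}$, and then follows $\nu'=-h(\nu)$ down to zero. It stays at zero for a while, and then follows the same equation so as to reach $-\bar\nu$ at $x_{\rm hi}$. Afterwards it is constant.

This curve is admissible. Put $L(x)=\max\{\nu(x),0\}\,x+\nu^-(x)(\bar E-x)$. On $[0,\bar E]$,
$$L(x)\le C(1+\omega),\qquad\int_0^{\bar E}|\nu|\le C(1+\omega).\tag{11}$$

A battery moves by at most $\Delta=2D_{\max}+3a_{\max}$ in one slot. Let $\hat h(x)=\max_{|x'-x|\le\Delta}h(\nu(x'))$. Use one such curve at each node. Since $x^+-x=a-D-\varepsilon x$, Taylor's formula and (5) give
$$\mathbb E[W\cdot\mu+J(x^+)-J(x)]\ge d(W,\nu(x))-\sum_n\Big[\varepsilon L_n(x_n)+\tfrac12\hat h_n(x_n)\,\mathbb E(x_n^+-x_n)^2\Big].\tag{12}$$

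**Part i).** Take $h$ constant, with width $\omega=\min\{\varepsilon^{-1/2},x_{\rm hi}-x_{\rm lo}\}$. By (11) and (12), the score is at least $\Psi(W)-C(\varepsilon\omega+1/\omega+\omega/T)$. We have $\varepsilon\omega\le1/\omega$. Since $\omega\le CM_0^{3/2}$, we also have $\omega/T+\theta\le C/\omega$. Lemma 2 and the Lipschitz property of $\Psi$ now give $U^{alg}\ge\Phi-C/\omega$.

**Part ii).** Fix $W$ and omit it from the notation. By Lemma 1 and (3), $d$ is nondecreasing in $\nu_n$ for $\nu_n\ge\bar\nu$, and nonincreasing for $\nu_n\le-\bar\nu$. So it has a minimizer $\lambda\in[-\bar\nu,\bar\nu]^N$. We claim that, on this box,
$$d(\nu)-\Psi\ge c_1\|\nu-\lambda\|^2,\tag{13}$$
where $c_1>0$ does not depend on $W$ or on $\beta\in\mathcal B$.

The condition $0\in\partial d(\lambda)$ provides a random allocation $p$ that attains $\phi_S(\lambda)$ almost surely. Its slacks $b_n=\bar a_n-\mathbb ED_n$ lie in $[0,\beta]$, with $b_n=0$ if $\lambda_n>0$ and $b_n=\beta$ if $\lambda_n<0$. Put $y=\nu-\lambda$ and
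$$Z=\phi_S(\nu)-\phi_S(\lambda)+y\cdot D\ge0.$$
Then
$$d(\nu)-\Psi=\sum_n(b_n\nu_n+\beta\nu_n^-)+\mathbb EZ.$$
We use three lower bounds.

1. We have $b_n\nu_n+\beta\nu_n^-\ge\min\{b_n,\beta-b_n\}|y_n|$, because a positive minimum implies $\lambda_n=0$.
2. Since $Z\ge0$, we have $2\mathbb EZ\ge\mathbb E|Z-\mathbb E[Z|S]|=\mathbb E|y\cdot(D-\mathbb E[D|S])|$.
3. Let $\iota_n=\min\{D_n,D_{\max}-D_n\}$, and suppose $\iota_n>0$. Rescale the powers of node $n$ so that $D_n$ changes by $u$, where $|u|\le\iota_n$. The objective at price $\lambda$ has an interior maximum at $u=0$, so it falls by at most $Cu^2$. Hence $Z\ge-y_nu-Cu^2$. Taking $u$ to be a small constant times $-\iota_ny_n$ gives $Z\ge\iota_ny_n^2/C$, for a larger $C$.

As $y$ and $D$ are bounded, $d(\nu)-\Psi$ is at least a positive constant times
$$\sum_n\big(\min\{b_n,\beta-b_n\}+\mathbb E\iota_n\big)y_n^2+\mathbb E\,\mathrm{Var}(y\cdot D\,|\,S).\tag{14}$$
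This quadratic form depends continuously on $\beta$ and on the law of $(S,D)$. Consider the compact set of all such pairs with $\beta\in\mathcal B$, the given law of $S$, and $b\in[0,\beta]^N$. If (14) vanished there at some $y\ne0$, then $\zeta=D/D_{\max}$ would satisfy (8) on the support of $y$. Thus (14) is uniformly positive definite, which proves (13).

Now take $h_n(\nu)=c_2(\nu-\lambda_n)^2+M^{-2}$, whose width is at most $4M/\sqrt{c_2}$. Along the curve, $\log h_n(\nu_n(x))$ has Lipschitz constant at most $4c_2\bar\nu$. For small $c_2$, we therefore have $\hat h_n(x)\le2h_n(\nu_n(x))$ and $c_2\Delta^2\le c_1$. Choose $M=c_3M_0$, with $c_3$ small enough for the width to fit.

By (11)–(13), the score is at least $\Psi-C(M^{-2}+\varepsilon M+M/T)\ge\Psi-CM_0^{-2}$. Lemma 2 completes the proof. ∎

### D. Proof of Proposition 3: Local Estimates

Appendices D–F concern a single node, whose index we omit. Let $f_s(D)$ be its largest weighted rate in state $s$ with total draw $D$. This function is increasing and Lipschitz.

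For nonzero weights $W$, let $D_s$ be the optimal draws in (9). Put $K_s=\sum_{l:p_l>0}1/(W_l|\mu_l''|)$ if $D_s<D_{\max}$, and $K_s=0$ otherwise. Set $K=\mathbb EK_S>0$ and $\kappa_s=K_s/K$. Every link in these sums has $W_l\mu_l'=\lambda$. Hence $K=k/\lambda$ and
$$A(W)=(\lambda^2\sigma^4/K)^{1/3}.$$
Both $A$ and $\Psi$ are homogeneous of degree one in $W$.

**Lower estimate.** Let $W^\varepsilon\to W$ along a sequence $\varepsilon\to0$, with $\max_lW_l^\varepsilon=g$. A superscript $\varepsilon$ refers to these weights. By uniqueness, the solutions of (9) and their multipliers converge.

On each link counted in $K_s$, add $u/(KW_l|\mu_l''|)$ to the optimal draw for $W^\varepsilon$. Fix $\delta\in(0,1)$. For all small $|u|$ and $\varepsilon$, this is feasible, and Taylor's formula gives
$$f_s^\varepsilon(D_s^\varepsilon+\kappa_su)\ge f_s^\varepsilon(D_s^\varepsilon)+\lambda^\varepsilon\kappa_su-(1+\delta)\frac{\kappa_su^2}{2K}.\tag{15}$$
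Put $\tilde K=K/(1+\delta)$ and take $u=-\tilde Ky$. For some $r>0$ independent of $\varepsilon$, this yields
$$d(W^\varepsilon,\lambda^\varepsilon+y)\ge\Psi(W^\varepsilon)+\tilde Ky^2/2\qquad(|y|\le r).\tag{16}$$

**Upper estimate.** Let $W$ be regular. A small change of price leaves the allocation unchanged in states with $D_s=D_{\max}$. In the other states it leaves the set of active links unchanged. By the inverse function theorem, $\phi_s$ is twice continuously differentiable near $\lambda$, with derivatives $-D_s$ and $K_s$ at $\lambda$. Therefore, uniformly in $D\in[0,D_{\max}]$,
$$f_s(D)-f_s(D_s)\le(\lambda+y)(D-D_s)+(K_s+o(1))y^2/2\qquad(y\to0).\tag{17}$$

### E. Proof of Proposition 3: Causal Control

**Lemma 3.**

i) For $W^\varepsilon\to W$ as above, the best score is at least $\Psi(W^\varepsilon)-(c_{\rm on}A(W)+o(1))\varepsilon^{2/3}$.

ii) For fixed regular $W$, every causal control has long-run weighted throughput at most $\Psi(W)-(c_{\rm on}A(W)-o(1))\varepsilon^{2/3}$.

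*Proof of i).* For $z>0$, let $F(z)=\mathrm{Ai}'(z-\rho)/\mathrm{Ai}(z-\rho)$. The Airy equation gives
$$F'(z)=z-\rho-F(z)^2=-\mathrm{Ai}(z-\rho)^{-2}\int_{z-\rho}^\infty\mathrm{Ai}^2<0.$$
The function $F$ decreases from $+\infty$ to $-\infty$. Its inverse $Y:\mathbb R\to(0,\infty)$ satisfies
$$H_0(w):=w^2+\rho-Y(w)>0,\qquad Y(w)=\int_w^\infty\frac{dw'}{H_0(w')}.$$

Set $\tilde\sigma^2=\sigma^2+\delta$, $\tilde\lambda=\lambda+\delta$ and $\alpha=(1+2\delta)\tilde\sigma^2/\tilde K$. Define $M\asymp\varepsilon^{-1/3}$ and $\Lambda$ by
$$\Lambda=\tilde\lambda\varepsilon M=\frac{\alpha\tilde\sigma^2}{2M^2}.$$
With $H(w)=H_0(w)+\delta(1+w^2)$, use the curve of Appendix C whose slope is
$$h(\lambda^\varepsilon+y)=\min\{\alpha M^{-2}H(My/\alpha),\ M^{-1/2}\}.\tag{18}$$
Its width is at most $4M/\delta+2\bar\nu M^{1/2}$, which fits for small $\varepsilon$. If the price at level $x$ is positive and equals $\lambda^\varepsilon+\alpha w/M$, then integrating $1/h$ gives
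$$x\le MY(w)+CM^{1/2}.\tag{19}$$

Decrease $r$ in (16) so that $r<\min\{\lambda,\delta\}/2$. Write $y=\nu(x)-\lambda^\varepsilon$. When $|y|\le r$, we have $x=O(M)$, so $\varepsilon x\to0$. The optimal draw is continuous in the weights and in a positive price. After decreasing $r$ again, we thus have $\mathbb E(x^+-x)^2\le\tilde\sigma^2$ whenever $|y|\le r$ and $\varepsilon$ is small.

We now bound the amount by which the right side of (12) falls below $\Psi(W^\varepsilon)$. If $|y|>r$, convexity and (16) give a gain of at least $\tilde Kr^2/2$. The subtracted terms are $O(\varepsilon M+M^{-1/2})$, so there is no shortfall.

If $|y|\le r$, let $x'$ attain $\hat h(x)$. Let $w$ and $w'$ be the scaled prices at $x$ and $x'$. Taking the geometric mean of the two bounds in (18) gives $\hat h(x)\le C(1+|w'|)M^{-5/4}$. Hence $|w-w'|\le C(1+|w'|)M^{-1/4}$, and so $w^2\ge w'^2-o(1)(1+w'^2)$. By (16), (18) and (19), the shortfall is at most
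$$\begin{aligned}\Lambda\big[H(w')+Y(w')-(1+2\delta)w^2+o(1)\big]&=\Lambda\big[\rho+\delta+(1+\delta)w'^2-(1+2\delta)w^2+o(1)\big]\\&\le\Lambda[\rho+\delta+o(1)].\end{aligned}$$
The last term of (6) is $O(M/T)=o(\Lambda)$. Finally, $\Lambda\varepsilon^{-2/3}\to2^{-1/3}A(W)$ as $\delta\to0$. This proves i).

*Proof of ii).* If $\sigma=0$, the bound $\Psi(W)$ suffices. Otherwise set $\alpha=\sigma^2/K$, and define $M$ and $\Lambda$ by $\Lambda=\lambda\varepsilon M=\alpha\sigma^2/(2M^2)$.

For $z\ge0$ and $c_0>0$, let $v(z)=\log(\mathrm{Ai}(z+\delta-\rho)+c_0)$. Its first three derivatives are bounded. If $c_0$ is small enough,
$$v''+v'^2=(z+\delta-\rho)\frac{\mathrm{Ai}(z+\delta-\rho)}{\mathrm{Ai}(z+\delta-\rho)+c_0}\le z-\rho+2\delta.\tag{20}$$
Indeed, the fraction lies in $(0,1)$, and it tends to one uniformly on $[0,\rho]$ as $c_0\to0$.

Take $J(x)=\lambda x+\alpha v(x/M)$. Put $z=x/M$ and $y=\alpha v'(z)/M$. For any feasible draw $D$,
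$$|(x^+-x)^2-(a-D_s)^2|\le C(|D-D_s|+\varepsilon x).$$
Taylor's formula therefore bounds $f_s(D)+J(x^+)-J(x)$ by
$$\begin{aligned}&f_s(D)-(\lambda+y)(D-D_s)+CM^{-2}|D-D_s|+(\lambda+y)(a-D_s)\\&\qquad+\frac{\alpha v''(z)}{2M^2}(a-D_s)^2-(\lambda-o(1))\varepsilon x+O(M^{-3}).\end{aligned}$$
Apply (17) with $y\pm CM^{-2}$. The first three terms are then at most $f_s(D_s)+K_sy^2/2+o(M^{-2})$.

The resulting bound does not depend on $D$. Under causal control, $x$ is independent of the current state. So the conditional expectation of the bound, given $x$, is at most
$$\Psi(W)+\Lambda\big[v'(z)^2+v''(z)-(1-o(1))z+o(1)\big].$$
By (20) and the boundedness of $v'^2+v''$, the bracket is at most $-\rho+2\delta+o(1)$, uniformly in $z$. Sum over time and let $\delta\to0$. ∎

### F. Proof of Proposition 3: Clairvoyant Control

We first solve a deterministic problem. Here $b$ represents cumulative surplus supply, $\gamma$ cumulative extra spending, and $b-\gamma$ the battery level.

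**Lemma 4.** Let $b$ be continuous on $[0,L]$, and put
$$\mathcal M(r)=\max_{0\le t\le L}\{b(r)-b(t)-(t-r)^2/2\},\qquad0\le r\le L.$$
Suppose all maximizers satisfy $|t-r|\le R$.

i) Every Lipschitz function $\gamma\le b$ satisfies
$$\int_0^L\Big[b-\gamma+\max_{|v|\le R}(v\gamma'-v^2/2)\Big]\ge\int_0^L\mathcal M.$$

ii) Some Lipschitz $\gamma$ satisfies $|\gamma'|\le R$, $0\le b-\gamma\le\mathcal M$, and
$$\int_0^L[b-\gamma+\gamma'^2/2]=\int_0^L\mathcal M.$$

*Proof.* Let $t(r)$ be the smallest maximizer. It also attains $m(r)=\max_t\{rt-b(t)-t^2/2\}$, so it is nondecreasing and is a subgradient of $m$. Define
$$I(r,s)=1_{\{t(r)<s\}}-1_{\{r<s\}},\qquad v(s)=\int_0^LI(r,s)\,dr.$$
Then $|v|\le R$. The set $\{r:t(r)<s\}$ is an initial interval of length $s+v(s)$. Integrating $\gamma'(s)I(r,s)$ and $(r-s)I(r,s)$ in both orders gives
$$\int[\gamma(r)-\gamma(t(r))]\,dr=\int\gamma'v,\qquad\int(t(r)-r)^2\,dr=\int v^2.$$
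With $X=b-\gamma$, it follows that
$$\int\mathcal M=\int X-\int X(t(r))\,dr+\int(\gamma'v-v^2/2).\tag{21}$$
Since $X\ge0$, this proves i).

For ii), take $\gamma(s)=\max_{0\le r\le L}\{rs-m(r)\}-s^2/2$. The definition of $m$ gives $\gamma\le b$, with equality at every $t(r)$. The choice $r=s$ gives $b-\gamma\le\mathcal M$. The maximum is attained at $r=s+v(s)$, so $\gamma'=v$ almost everywhere. Substitution into (21) proves ii). ∎

**Lemma 5.** Let $\ell=\lceil\varepsilon^{-1/6}\rceil$ and $T=\ell^8$.

i) For $W^\varepsilon\to W$ as in Appendix D, there is a feasible rule that sees the $T$ states of a frame in advance and has the following property. From every initial battery level, its expected weighted throughput per slot is at least $\Psi(W^\varepsilon)-(c_{\rm off}A(W)+o(1))\varepsilon^{2/3}$.

ii) For fixed regular $W$, every control has long-run weighted throughput at most $\Psi(W)-(c_{\rm off}A(W)-o(1))\varepsilon^{2/3}$.

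*Proof.* If $\sigma=0$, use the curve (18) for i) and the bound $\Psi(W)$ for ii). Otherwise define a time unit $\tau$, an energy unit $M$ and a cost unit $\Lambda$ by
$$M=\sigma\sqrt\tau,\qquad\Lambda=\lambda\varepsilon M=\frac{\sigma^2}{K\tau}.$$
Then $\Lambda=A(W)\varepsilon^{2/3}$, $M\asymp\varepsilon^{-1/3}$, $\ell\asymp M^{1/2}$ and $T\asymp M^4$. In part ii), read $W^\varepsilon=W$.

**The rescaled path.** Divide the frame into cells of $\ell$ slots. Let $Z(t)=\sum_{i<t}(a(i)-D^\varepsilon_{S(i)})$, with time measured from the start of the frame. The increments of $Z$ are bounded, centered and i.i.d., and their variance tends to $\sigma^2$. Put $L=T/\tau$. Define $b(t/\tau)=Z(t)/M$ at the cell boundaries, and interpolate linearly.

Let $\mathcal G$ be the event that both of the following hold:

- $|\sum_{\rm cell}\kappa_{S(i)}-\ell|\le\delta\ell$ in every cell;
- $|b(t)-b(r)|\le(1+|t-r|)\log M$ for all $t,r\in[0,L]$.

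Hoeffding's inequality and a union bound show that $\Pr(\mathcal G^c)$ decays faster than every power of $M$. On $\mathcal G$, Lemma 4 applies with $R=3\log M$, and $\mathcal M\le4\log^2M$.

For $j\ge1$, the maximal form of Hoeffding's inequality gives
$$\Pr\Big(\max_{|t-r|\le j}|b(t)-b(r)|>z\Big)\le Ce^{-z^2/(Cj)}.$$
Thus $\mathcal M(r)$ has uniformly bounded second moments, and the distance from $r$ to its maximizers is uniformly tight. Donsker's theorem on $[r-j,r+j]$, followed by $j\to\infty$, shows that $\mathbb E\mathcal M(r)\to c_{\rm off}$ uniformly for $\sqrt L\le r\le L-\sqrt L$. Consequently,
$$\mathbb E\Big[1_{\mathcal G}\,\frac1L\int_0^L\mathcal M\Big]\to c_{\rm off}.\tag{22}$$

**Part ii).** Consider any control, with battery levels $x(t)$. Put $u(t)=D(t)-D_{S(t)}+\varepsilon x(t)$, which is the increment of $Z-x$. Let $\gamma$ interpolate $(Z-x)/M$ between the cell boundaries. Then $\gamma\le b$ and $\sum_{\rm cell}u=\ell M\gamma'/\tau$.

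On $\mathcal G$, let $v$ maximize $v\gamma'-v^2/2$ over $|v|\le R$ in each cell. Apply (17) throughout that cell with
$$y=-\frac{Mv}{(1+2\delta)K\tau}=o(1).$$
For small $\varepsilon$, we obtain
$$\sum_{\rm cell}[f_S(D)-f_S(D_S)-\lambda u]\le-\frac1{1+2\delta}\Big[\ell\Lambda(v\gamma'-v^2/2)+\lambda\varepsilon\sum_{\rm cell}x\Big].$$
The battery moves by $O(\ell)$ within a cell. So Lemma 4-i) bounds the sum over the frame by
$$-\frac{\Lambda\tau}{1+2\delta}\int_0^L\mathcal M+O(\varepsilon\ell T).$$
Outside $\mathcal G$, the sum is at most zero, by (17) with $y=0$.

These bounds hold on every sample path, so causality is not needed. Over any number of frames from time zero, $\mathbb E\sum u=-\mathbb E\,x_{\rm end}\le0$. Also $\mathbb Ef_S(D_S)=\Psi(W)$ and $\varepsilon\ell=o(\Lambda)$. Now use (22) and let $\delta\to0$.

**Part i).** Outside $\mathcal G$, use any feasible rule. On $\mathcal G$, take $\gamma$ from Lemma 4-ii). Let $X_j$ be the value of $b-\gamma$ at the start of cell $j$, and let $\Delta_j\gamma$ be the increment of $\gamma$ over that cell. With $C_0=a_{\max}+D_{\max}+1$, put
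$$z_j=\varepsilon(MX_j+3C_0\ell),\qquad u_j=\frac{M\Delta_j\gamma-\ell z_j}{\sum_{{\rm cell}\ j}\kappa_{S(i)}}.$$
In cell $j$, plan the draws $\hat D=D_S^\varepsilon+\kappa_Su_j$. Since $u_j=O(M^{-1}\log M)$, estimate (15) applies.

Define a virtual battery by $\hat x(0)=MX_0+2C_0\ell$ and $\hat x^+=\hat x+a-\hat D-z_j$. It equals $MX_j+2C_0\ell$ at the start of cell $j$, and it moves by at most $C_0\ell$ within the cell. Hence
$$\hat D\le\eta\hat x,\qquad\hat x^+\le\eta\hat x-\hat D+a,\qquad\hat x\le CM\log^2M\le\bar E.\tag{23}$$
The last inequality uses the assumption on $E_{\max}$.

The actual node draws $\min\{\hat D,\eta x\}$. If this would cause overflow, it raises the draw to $\eta x+a-\bar E$. By (3), the raised draw is at most $\min\{D_{\max},\eta x\}$. Raising the draw does not reduce $f^\varepsilon_s$.

By (23), the shortfall $[\hat D-\eta x]^+$ is at most $[\hat x-x]^+$. Moreover, $[\hat x-x]^+$ decreases in that slot by at least the shortfall. The total shortfall is therefore at most $\hat x(0)$, and it costs $O(M\log^2M)=o(T\Lambda)$ in weighted throughput.

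It remains to evaluate the plan. Telescoping, and using that $b-\gamma$ varies by $O(\ell/M)$ within a cell, gives
$$\sum_{\rm frame}\kappa_Su_j\ge Z(T)-\varepsilon M\tau\int_0^L(b-\gamma)-O(M\log^2M+\varepsilon\ell T).$$
The Cauchy–Schwarz inequality and $z_j=O(M^{-2}\log^2M)$ give
$$\sum_{\rm frame}\kappa_Su_j^2\le\frac{\sigma^2}{1-\delta}\int_0^L\gamma'^2+O(TM^{-3}\log^3M).$$
By (15) and Lemma 4-ii), the weighted throughput of the frame is at least
$$\sum_{\rm frame}f_S^\varepsilon(D_S^\varepsilon)+\lambda^\varepsilon Z(T)-\frac{1+\delta}{1-\delta}\Lambda\tau\int_0^L\mathcal M-o(T\Lambda).$$
The first two terms have total expectation $T\Psi(W^\varepsilon)$, and their contribution on $\mathcal G^c$ is negligible. Apply (22) and let $\delta\to0$. ∎

### G. Proof of Proposition 3: The Network

Write $A(q)=\sum_nA_n(W(q))$.

**Regular points suffice.** Fix $q\in\mathcal Q^*$ and put $q_t=(1-t)q+tq^\circ$. We show that $W(q_t)$ is regular for $0<t\le1$, and that $A(q_t)\to A(q)$ as $t\to0$.

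The objective in (7) is a sum of convex functions and is constant on $\mathcal Q^*$. So each $\Psi_n(W(\cdot))$ is affine there. It is nonnegative, and it vanishes exactly when the outgoing weights of $n$ vanish. If this happens at the relative interior point $q^\circ$, it happens on all of $\mathcal Q^*$, and the node can be ignored.

For any other node, let $p$ solve (9) at $t=1/2$, with mean rates $\bar\mu$. The function $\Psi_n(W(q_t))-W(q_t)\cdot\bar\mu$ is concave and nonnegative, and it is zero at $t=1/2$. It is therefore zero throughout. Thus $p$ is optimal for all $t$, and $W_l(q_t)$ is affine for each link that $p$ uses.

It follows that $\sigma_n$ and $k_n$ keep their values at $q^\circ$. Also, $\lambda_n$ is affine in $t$, with value zero at $t=0$ if the weights vanish there. Each inequality defining regularity says that a convex function of $t$ is negative. That function is nonpositive at $0$ and negative at $1$, so it is negative on $(0,1]$. This proves both claims. Since $\lambda_n$ is bounded, it also proves $A<\infty$.

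**Converse.** Apply Lemma 2-i) at $q_t$, and apply Lemma 3-ii) or Lemma 5-ii) at each node. Let $\varepsilon\to0$, then let $t\to0$, and take the supremum over $q$. This gives
$$U^{on}\le\Phi-(c_{\rm on}A-o(1))\varepsilon^{2/3},\qquad U^{opt}\le\Phi-(c_{\rm off}A-o(1))\varepsilon^{2/3}.$$

**Achievability.** Apply Lemma 2-ii) with $\theta=M_0^{-3}=o(\varepsilon^{2/3})$. Along any sequence $\varepsilon\to0$, choose $q^\varepsilon$ within $\varepsilon$ of the infimum there. Pass to a subsequence on which $q^\varepsilon\to q$. We may also assume that, at each node, the weights either are always zero or converge after their maximum is normalized to $g$.

Under (O), problem (5) separates over the nodes. Multiply the weights and the curve of one node by a common factor in $(0,1]$. This preserves admissibility and the maximizers, and it scales that node's bound by the same factor. A node with zero weights can use an arbitrarily small multiple of a curve. Lemma 3-i) therefore gives
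$$U^{alg}\ge\hat U(q^\varepsilon)+\Psi(W(q^\varepsilon))-(c_{\rm on}A(q)+o(1))\varepsilon^{2/3}.$$
If $q\notin\mathcal Q^*$, the right side eventually exceeds $\Phi$, which is impossible. So $A(q)\le A$, and $U^{on}\ge U^{alg}\ge\Phi-(c_{\rm on}A+o(1))\varepsilon^{2/3}$.

For the clairvoyant bound, use frames of length $\ell^8$. Let $\psi(W)$ be the supremum, over feasible rules that see one frame, of the expected weighted throughput per slot guaranteed from every initial battery state. Only finitely many weight vectors occur, and for each we choose a rule within $\varepsilon$ of this supremum. Lemma 2-ii) applies, because the states of a frame are independent of earlier frames. Repeating the argument with Lemma 5-i) gives $U^{opt}\ge\Phi-(c_{\rm off}A+o(1))\varepsilon^{2/3}$. ∎

### H. Proof of Proposition 4

Call a slot *good* if $(a,S)=(0,1)$, and *bad* otherwise. The battery cannot overflow, since $\bar E\ge1/\varepsilon$.

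**Causal control.** Let $m=(3\varepsilon)^{-1/2}$. Define $J$ on $[-1,\infty)$ by $J(0)=0$ and
$$J'(x)=\tfrac34+\tfrac14\big([1-(x+1)/m]^+\big)^2\in[\tfrac34,1].$$
The rate plus $J(x^+)$ is at most $1+J(\eta x-1)$ in a good slot, and at most $J(\eta x+1)$ in a bad slot. Also $J(\eta x)-J(x)\le-\frac34\varepsilon x=-x/(4m^2)$. By Taylor's formula, the expected rate plus the drift of $J$ is at most
$$\frac12-\frac{[1-x/m]^++x/m}{4m}+O(m^{-2}).$$
The long-run throughput is therefore at most $\frac12-\frac{\sqrt3}4\sqrt\varepsilon+O(\varepsilon)$.

**Clairvoyant control.** Consider the unit harvested in a bad slot $t$. Let $\tau$ be the least $j$ for which good slots outnumber bad slots among $t+1,\ldots,t+j$. If $\varepsilon\tau\le1/4$, spend what remains of the unit in the good slot $t+\tau$. Otherwise $\tau>1$, so slot $t+1$ is bad; spend it there.

Different units use different slots, as in the matching of parentheses. Each unit earns at least $1-\min\{\varepsilon\tau,1/4\}-\varepsilon$. The reflection principle gives $\Pr(\tau>j)\sim\sqrt{2/(\pi j)}$, and hence
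$$\mathbb E\min\{\varepsilon\tau,1/4\}\sim\sqrt{2\varepsilon/\pi}.$$
Use frames of length $\lceil\varepsilon^{-2}\rceil$, and leave unspent the units harvested in the last $\lceil1/\varepsilon\rceil$ slots of each frame. The throughput is then at least $r=\frac12-(1+o(1))\sqrt{\varepsilon/(2\pi)}$.

Since $\hat U(q)+qr\ge U(r)$, Lemma 2-ii) with $\theta\to0$ gives $U^{opt}\ge U(r)$. Finally, $U'\ge2/3$ on $[0,1/2]$, and
$$\frac23\Big(\frac{\sqrt3}4-\frac1{\sqrt{2\pi}}\Big)>0.022.$$
This proves the proposition. ∎

## References

[1] X. Wang, T. Ma, R. Zhang, and X. Zhou, "Stochastic online control for energy-harvesting wireless networks with battery imperfections," arXiv:1605.08513, 2016.

[2] L. Huang and M. J. Neely, "Utility optimal scheduling in energy-harvesting networks," *IEEE/ACM Trans. Netw.*, 2013; arXiv:1012.1945.

[3] L. Huang, "Fast-convergent learning-aided control in energy harvesting networks," arXiv:1503.05665, 2015.

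[4] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013; arXiv:1009.0569.

[5] B. Devillers and D. Gündüz, "A general framework for the optimization of energy harvesting communication systems with battery imperfections," arXiv:1109.5490, 2011.

[6] K. Asgari and M. J. Neely, "Online constrained control of storage systems via simplex disturbance-action policies," arXiv:2609.07690, 2026.

[7] K. Asgari, "Optimal regret for online storage control via cumulative policies," arXiv:2609.21262, 2026.

[8] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Online modified greedy algorithm for storage control under uncertainty," arXiv:1405.7789, 2014.

[9] Y. Kanoria and P. Qian, "Blind dynamic resource allocation in closed networks via mirror backpressure," arXiv:1903.02764, 2019.

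[10] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[11] M. Lifshits and E. Setterqvist, "Energy of taut strings accompanying Wiener process," arXiv:1405.1651, 2014.

[12] M. A. Lifshits and S. E. Nikitin, "Energy saving approximation of Wiener process under unilateral constraints," arXiv:2306.13305, 2023.

[13] "A mathematical theory of self-transformation: Survival and renewable self-revision in physical systems," arXiv:2612.40819, 2026.

[14] P. Groeneboom, "Brownian motion with a parabolic drift and Airy functions," *Probab. Theory Related Fields*, 1989.

[15] S. Janson, G. Louchard, and A. Martin-Löf, "The maximum of Brownian motion with parabolic drift," *Electron. J. Probab.*, 2010; arXiv:1002.0497.
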